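\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}

\title{Optimal Neural Approximation Rates for\\
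Dynamic Spectral Risk Measures in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coache, Jaimungal, and Cartea gave a universal approximation theorem, without
rates, for dynamic spectral risk measures with a finitely supported spectrum. We
determine how large the neural networks have to be, for an arbitrary spectrum
$\varphi$, when costs are bounded and one transition can be simulated by a random
ReLU network. The answer is governed by
$\kappa=\inf\{r\ge2:\int(1-\alpha)^{-1/r}\varphi(\dee\alpha)<\infty\}$.
We show that (i) for every $q>\kappa$, the value function is approximated
uniformly within $\eps$ by a network whose size is $K^{T+1}\eps^{-q}$ times a
fixed polynomial in the dimension and the size of the simulator, where $T$ is the
horizon; (ii) $\kappa$ is the optimal exponent for the product of size and depth,
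at every horizon, and polynomial size is achievable if and only if
$\kappa<\infty$; (iii) the value-at-risk used by elicitable critics may need size
exponential in the dimension, although small networks nearly minimise the
associated score at every state; and (iv) under the non-uniform exponential time
hypothesis, exponential growth in $T$ is necessary for every spectral risk measure
other than the mean.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In risk-aware reinforcement learning (RL), an agent ranks policies by a risk
measure of its costs. Time-consistent rankings are obtained by composing one-step
risk measures, and the resulting value functions satisfy dynamic programming
equations \cite{ruszczynski}. When the state has many components, these functions
are represented by artificial neural networks (ANNs). This is useful only if ANNs
of moderate size can represent them.

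Coache, Jaimungal, and Cartea \cite{CJC} developed an actor-critic method for
dynamic spectral risk measures whose spectrum has finite support in $(0,1)$. Their
critic learns the value function together with several conditional quantiles by
minimising a scoring function from \cite{FZ}. Their main approximation results
(Theorems 6.1 and 8.1 of \cite{CJC} and their corollaries) state that, for a fixed
policy, sufficiently large ANNs approximate all of these functions uniformly.
Related theorems are available for dynamic convex risk measures \cite{CJconvex} and
for robust dynamic distortion risk measures \cite{CJrobust}. These results rest on
the classical theorem for continuous functions on compact sets. They give no bound
on the size of the ANN, and generic bounds for Lipschitz functions are exponential
in the dimension $d$ of the state \cite{yarotsky}.

The closest quantitative results that we know concern risk-neutral problems.
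Gonon \cite{gonon} treats optimal stopping, and Jentzen, Kleinberg, and Kruse
\cite{JKK} treat discounted Markov decision processes. Both assume that transitions
and payoffs are well approximated by ANNs and satisfy Lipschitz conditions. They
obtain an $L^2$ error $\eps$ with size polynomial in $d$ and $1/\eps$, without
determining the best exponent. Such results follow the principle that a Monte Carlo
scheme can be frozen into an ANN (see e.g.\ \cite{GJS}). For $T+1$ nested risk
measures, however, the usual scenario tree has of order $\eps^{-2(T+1)}$ leaves.
Multilevel Monte Carlo \cite{giles} reduces the cost of one risk measure of a
conditional expectation \cite{GH}, and it removes the horizon from the exponent for
repeatedly nested expectations with smooth or Lipschitz links \cite{SW,SHK}. The
latter results do not cover our problem, because a spectral risk measure is in
general not a function of finitely many expectations.

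In this paper, we find the optimal exponent for every spectrum and every horizon.
We assume that costs are bounded and that one transition is simulated by a random
ANN of size $P$ and depth $D$. With $\kappa$ as in the abstract, our contributions
are:
(i) for every $q>\kappa$, an approximation of the value function with uniform error
$\eps$ and size at most
\[
  K^{T+1}\,d\,D\,P\log(P)\,\eps^{-q},
\]
for a fixed policy and also for the optimal value over finitely many actions
(Theorem~\ref{thm:main});
(ii) a matching lower bound on the exponent for the product of size and depth
(Theorem~\ref{thm:exponent});
(iii) an exponential lower bound for the quantile networks of \cite{CJC}
(Theorem~\ref{thm:var}), and a construction of small networks that nevertheless
nearly minimise the score (Theorem~\ref{thm:score}); and
(iv) a conditional lower bound showing that the factor exponential in $T$ cannot be
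removed, except for the mean (Theorem~\ref{thm:horizon}).
The spectra of \cite{CJC} have $\kappa=2$. The upper bounds require no density, no
uniqueness of quantiles, no bound on Lipschitz constants, and no compactness of the
state space.

The paper has the following structure. Section~\ref{sec:risk} introduces the risk
measures and the index $\kappa$, and Section~\ref{sec:rl} describes the RL problems
and the networks. Section~\ref{sec:tools} develops the probabilistic tools. We
prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}, and close with open questions in
Section~\ref{sec:conclusion}.

\section{Dynamic Risk Setting}
\label{sec:risk}

In this section, we collect what we need about one-step risk measures. Random
variables are bounded and represent costs.

\begin{definition}
For $\alpha\in(0,1)$, let $\VaR_\alpha(Y)=\inf\{y:\PP(Y\le y)\ge\alpha\}$. For
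$\alpha\in[0,1)$, let
$\CVaR_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1\VaR_u(Y)\,\dee u$, and let
$\CVaR_1(Y)$ be the essential supremum of $Y$. A \emph{spectrum} is a probability
measure $\varphi$ on $[0,1]$, and its \emph{spectral risk measure} \cite{kusuoka}
is
\[
  \rho^\varphi(Y)=\int_{[0,1]}\CVaR_\alpha(Y)\,\varphi(\dee\alpha).
\]
\end{definition}

The following facts are standard (see e.g.\ \cite{RU} and Chapter 6 of \cite{SDR}).
The functional $\rho^\varphi$ is law invariant and coherent. In particular,
\begin{equation}\label{eq:lip}
  |\rho^\varphi(X)-\rho^\varphi(Y)|\le\|X-Y\|_\infty .
\end{equation}
For $\alpha<1$,
\begin{align}
  (1-\alpha)\CVaR_\alpha(Y)
  &=\max\big\{\EE[bY]:0\le b\le1,\ \EE[b]=1-\alpha\big\}\label{eq:dual}\\
  &=\min_{z\in\RR}\big\{(1-\alpha)z+\EE[(Y-z)_+]\big\},\label{eq:primal}
\end{align}
and for $\alpha>0$ the minimum is attained at $\VaR_\alpha(Y)$. If $0\le Y\le B$,
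then
\begin{equation}\label{eq:choquet}
  \rho^\varphi(Y)=\int_0^B g_\varphi\big(\PP(Y>y)\big)\,\dee y,
  \qquad
  g_\varphi(v):=\int_{[0,1]}\min\Big\{1,\frac{v}{1-\alpha}\Big\}\varphi(\dee\alpha)
  \quad(v>0),
\end{equation}
with $g_\varphi(0)=0$ and $v/0=\infty$. The \emph{distortion} $g_\varphi$ is
nondecreasing and concave, and $g_\varphi(v)$ is the risk of a Bernoulli variable
with mean $v$.

\begin{definition}
For $r\ge2$, let $J_r(\varphi)=\int_{[0,1]}(1-\alpha)^{-1/r}\varphi(\dee\alpha)
\in[1,\infty]$. The \emph{index} of $\varphi$ is
\[
  \kappa(\varphi)=\inf\{r\ge2:J_r(\varphi)<\infty\},\qquad \inf\emptyset=\infty .
\]
\end{definition}

The quantity $J_r(\varphi)$ is nonincreasing in $r$. From $\min\{1,x\}\le x^{1/r}$
and $\varphi([1-v,1])\le g_\varphi(v)$, we get
\begin{equation}\label{eq:Jg}
  g_\varphi(v)\le J_r(\varphi)\,v^{1/r}
  \qquad\text{and}\qquad
  J_r(\varphi)\le\sum_{i\ge0}2^{(i+1)/r}g_\varphi(2^{-i}).
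\end{equation}
Thus $J_2(\varphi)<\infty$ whenever $g_\varphi$ is Lipschitz, which includes all
spectra with finite support in $[0,1)$. The proportional hazard distortion
$g_\varphi(v)=v^{1/p}$, $p\ge1$, has index $\max\{2,p\}$. The essential supremum
has infinite index.

\section{Reinforcement Learning}
\label{sec:rl}

In this section, we specify the networks, the environment, and the value functions.
Throughout, $C$ and $c$ denote positive absolute constants, and $K$ denotes a
constant whose dependencies are stated. Their values may change from line to line.

An \emph{ANN} is a finite directed acyclic graph with designated input and output
nodes. Each non-input node applies the identity or the ReLU $x\mapsto x_+$ to an
affine function of its predecessors. The coefficients of these functions, biases
included, are the \emph{weights}. The \emph{size} is the number of nodes plus the
number of edges, and the \emph{depth} is the largest number of nodes on a path.
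Size is subadditive when ANNs are composed or run in parallel, and it bounds both
the depth and the input dimension. Rewriting an ANN without skip connections
multiplies its size by at most a constant times its depth. A \emph{random ANN} has
a random architecture and random weights; bounds on its size and depth refer to all
realisations.

The periods are $\Tt=\{0,\dots,T\}$, the state space is a Borel set
$\Ss\subseteq\RR^d$, and $\Aa$ is a set of $A<\infty$ actions. Evaluation of a
\emph{fixed policy}, which is the setting of \cite{CJC}, is the case $A=1$: the
draw of the action from the policy is then part of the transition, and the
underlying action space may be continuous.

\begin{hypothesis}\label{hyp}
For each $t\in\Tt$ and $a\in\Aa$, there is a random ANN $F_t^a=(c_t^a,f_t^a)$ of
size at most $P$ and depth at most $D$, where $P\ge2$ and $D\le P$, which maps
$\Ss$ into $[0,1]\times\Ss$. For every $s\in\Ss$, the law of $F_t^a(s)$ is the law
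of the cost and the next state when action $a$ is taken in state $s$ at period $t$.
\end{hypothesis}

The law of the random weights is arbitrary. An example is a vector autoregression
controlled by a ReLU policy with additive exploration noise, with a clipped ReLU
network as the cost. Some assumption on the complexity of the model is unavoidable
in a size bound, since a deterministic one-period cost is its own value function.

Given spectra $\varphi_0,\dots,\varphi_T$, put $V_{T+1}=0$ and
\begin{equation}\label{eq:dp}
  Z_t^a(s)=c_t^a(s)+V_{t+1}\big(f_t^a(s)\big),\qquad
  Q_t^a(s)=\rho^{\varphi_t}\big(Z_t^a(s)\big),\qquad
  V_t(s)=\min_{a\in\Aa}Q_t^a(s).
\end{equation}
These functions take values in $[0,B]$, where $B:=T+1$, and they are measurable by
\eqref{eq:choquet}. For $A=1$ we drop the index $a$, and $V_t$ is the value
function of \cite{CJC}. In general, $V_t$ is the optimal value over Markov
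policies. Randomising the action cannot lower it, because $g_{\varphi_t}$ is
concave.

The next result transfers our bounds to models that satisfy Hypothesis~\ref{hyp}
only approximately. For functions, $\|\cdot\|_\infty$ is the supremum norm over
$\Ss$.

\begin{proposition}\label{prop:stability}
Let $\bar V_t$ be defined by \eqref{eq:dp} from jointly measurable random maps
$\bar F_t^a:\Ss\to[0,1]\times\Ss$, and use the maximum norm on Euclidean spaces.
\begin{enumerate}
\item If all $\bar F_t^a$ are $\Lambda$-Lipschitz with $\Lambda\ge1$, and
$\|F_t^a-\bar F_t^a\|_\infty\le\eta$, then
$\|V_t-\bar V_t\|_\infty\le(2\Lambda)^{T+1}\eta$.
\item If the laws of $F_t^a(s)$ and $\bar F_t^a(s)$ are within $\eta\le1$ in total
variation for all $t,a,s$, then
$\|V_t-\bar V_t\|_\infty\le B\sum_{\tau\in\Tt}g_{\varphi_\tau}(\eta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, \eqref{eq:lip} shows that the Lipschitz constants $\lambda_t$ of
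$\bar V_t$ satisfy $\lambda_t\le\Lambda(1+\lambda_{t+1})$, so that
$1+\lambda_{t+1}\le(2\Lambda)^{T-t}$. It also gives
$\|V_t-\bar V_t\|_\infty\le\|V_{t+1}-\bar V_{t+1}\|_\infty+\eta(1+\lambda_{t+1})$,
and we sum over the periods. In the second case, the same recursion holds with last
term $Bg_{\varphi_t}(\eta)$, by \eqref{eq:choquet} and the inequality
$|g_{\varphi_t}(u)-g_{\varphi_t}(v)|\le g_{\varphi_t}(|u-v|)$.
\end{proof}

For instance, the product of two bounded numbers is approximated within $\eta$ by
an ANN of size $O(\log(1/\eta))$ \cite{yarotsky}. Bilinear and quadratic terms on a
bounded box, such as trading gains and transaction costs, therefore cost only
logarithmic factors in $1/\eps$.

\section{Empirical Risk and Random Networks}
\label{sec:tools}

In this section, we first bound the sampling error of a difference of two risks. We
then use this bound to pass a family of random ANNs through one risk measure with
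no loss in the exponent. Finally, we remove the randomness.

\subsection{Increments of the Empirical Risk}

For $x\in\RR^n$, let $\hat\rho^\varphi(x)$ be the risk of the empirical law of
$x_1,\dots,x_n$. If $x_{[1]}\ge\dots\ge x_{[n]}$ are the sorted entries, then
\[
  \hat\rho^\varphi(x)=\sum_{i=1}^n
  \Big(g_\varphi\big(\tfrac in\big)-g_\varphi\big(\tfrac{i-1}n\big)\Big)x_{[i]} .
\]
We have $\max\{x,y\}=y+(x-y)_+$ and $\min\{x,y\}=x-(x-y)_+$. Hence Batcher's
sorting network \cite{batcher} computes $\hat\rho^\varphi$, or a median of $n$
numbers, by an ANN of size $Cn\log^2(2n)$ and depth $C\log^2(2n)$.

The sampling error in the next lemma is proportional to the distance between the
two variables, with no regularity of their laws. The proof starts from the familiar
expression of the sensitivity of $\CVaR$ as a tail expectation (see e.g.\
\cite{HL}).

\begin{lemma}\label{lem:increment}
Let $r\ge2$ and $J_r(\varphi)<\infty$. Let $X,Y$ be bounded with $|X-Y|\le\delta$,
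and let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Then
\[
  \Big\|\hat\rho^\varphi\big((Y_i)_i\big)-\hat\rho^\varphi\big((X_i)_i\big)
  -\rho^\varphi(Y)+\rho^\varphi(X)\Big\|_{L^2}
  \le2\delta J_r(\varphi)\,n^{-1/r}.
\]
\end{lemma}

\begin{proof}
We first treat $\CVaR_\alpha$, with $u=1-\alpha>0$. Put $\Delta=Y-X$ and
$\Delta_i=Y_i-X_i$. Let $h(\lambda)=\CVaR_\alpha(X+\lambda\Delta)$, and let
$\hat h(\lambda)$ be its empirical counterpart. Both functions are convex and
$\delta$-Lipschitz. The error to be bounded equals
$\int_0^1(\hat h'(\lambda)-h'(\lambda))\,\dee\lambda$, where we take right
derivatives. By Fubini's theorem, for almost every $\lambda$ the function $h$ is
differentiable at $\lambda$ and $\hat h$ is almost surely differentiable at
$\lambda$. Fix such a $\lambda$.

On an extension of the probability space, there is a uniform variable $U$ on
$(0,1)$ with $X+\lambda\Delta=\VaR_{1-U}(X+\lambda\Delta)$ almost surely; this is
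the distributional transform \cite{ruschendorf}. Take independent copies
$(X_i,Y_i,U_i)$, which leaves the law of $\hat h'(\lambda)$ unchanged. Let $R_i$ be
the rank of $U_i$ in increasing order, and set
\[
  b_i=\Ind_{U_i\le u},\qquad N=\sum_{i=1}^nb_i,\qquad
  \hat b_i=\min\{1,(nu-R_i+1)_+\}.
\]
The variable $\Ind_{U\le u}$ attains the maximum in \eqref{eq:dual} for
$X+\lambda\Delta$. The weights $\hat b_i$ sum to $nu$ and attain it for the
empirical law. A maximiser yields a subgradient, so
\[
  h'(\lambda)=\frac1u\EE[b_1\Delta_1],\qquad
  \hat h'(\lambda)=\frac1{nu}\sum_{i=1}^n\hat b_i\Delta_i .
\]
Since $b_i=\min\{1,(N-R_i+1)_+\}$, the differences $\hat b_i-b_i$ all have the same
sign. Thus $\sum_i|\hat b_i-b_i|=|nu-N|$, and
\[
  |\hat h'(\lambda)-h'(\lambda)|
  \le\frac{\delta}{nu}|N-nu|
  +\frac1{nu}\Big|\sum_{i=1}^n\big(b_i\Delta_i-\EE[b_1\Delta_1]\big)\Big| .
\]
Each term on the right has $L^2$ norm at most $\delta/\sqrt{nu}$. The left side is
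also at most $2\delta$. Its $L^2$ norm is therefore at most
$2\delta\min\{1,(nu)^{-1/2}\}\le2\delta(nu)^{-1/r}$. As $J_r(\varphi)<\infty$
forces $\varphi(\{1\})=0$, Minkowski's inequality in $\lambda$ and then in $\alpha$
gives the claim.
\end{proof}

\subsection{One Period}

\begin{definition}
A random ANN $\Phi$ is a \emph{$\delta$-estimator} of $f:\Xx\to\RR$, where
$\Xx\subseteq\RR^d$, if $\PP(|\Phi(x)-f(x)|>\delta)\le1/4$ for every $x\in\Xx$.
\end{definition}

By Hoeffding's inequality, the median of an odd number $m$ of independent copies
has error larger than $\delta$, at a given point, with probability at most
$e^{-m/8}$. The next lemma combines this fact with the multilevel telescoping of
\cite{giles}, applied to risks in place of expectations.

\begin{lemma}\label{lem:step}
Let $2\le r<q\le r+1$ and $J_r(\varphi)\le J<\infty$. Let $\omega$ be a random
element, and let $Z(x,\omega)\in[0,B]$ be a random variable for each $x\in\Xx$. For
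each $\ell\ge1$, let $\Phi_\ell$ be a random ANN determined by $\omega$ and an
independent seed. Suppose that, for every value of $\omega$, it is a
$B2^{-\ell}$-estimator of $Z(\cdot,\omega)$, with size at most $M2^{q\ell}$ and
depth at most $E_\ell$, where $M\ge1$ and $E_\ell$ is nondecreasing. Then, for
every $L\ge1$, the function $x\mapsto\rho^\varphi(Z(x,\omega))$ has a
$B2^{-L}$-estimator $\Psi$ with
\[
  \size(\Psi)\le K(q-r)^{-(2r+3)}M2^{qL},\qquad
  \dep(\Psi)\le E_{L+1}+KL^2,
\]
where $K$ depends only on $r$ and $J$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $n_j=\lceil(48Jj^22^j)^r\rceil$, and let $m_j$ be the least odd
integer with $m_j\ge8\log(32j^2n_j)$. Then $\log(2n_j)\le Kj$ and $m_j\le Kj$. To a
level $\ell\in\{1,\dots,L+1\}$ we associate $j=L+2-\ell$. Let $Y_\ell$ be the
median of $m_j$ copies of $\Phi_\ell$ that share $\omega$ and have independent
seeds, and let $Y_0=0$. At level $\ell$, draw $n_j$ independent copies
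$(\omega^{\ell,i},Y_\ell^{\ell,i},Y_{\ell-1}^{\ell,i})$ of
$(\omega,Y_\ell,Y_{\ell-1})$. Define the random ANN
\begin{equation}\label{eq:multilevel}
  \Psi(x)=\sum_{\ell=1}^{L+1}
  \Big[\hat\rho^\varphi\big((Y_\ell^{\ell,i}(x))_{i\le n_j}\big)
  -\hat\rho^\varphi\big((Y_{\ell-1}^{\ell,i}(x))_{i\le n_j}\big)\Big].
\end{equation}

\emph{Accuracy.} Fix $x$ and write $Z=Z(x,\omega)$. For the analysis only, let
$\bar Y_\ell$ be the projection of $Y_\ell(x)$ onto
$[Z-B2^{-\ell},Z+B2^{-\ell}]$. Note that $\bar Y_0=0$. Let $\bar\Psi$ be
\eqref{eq:multilevel} with every copy replaced by its projection. At most $2n_j$
copies of $Y_\ell$ occur in \eqref{eq:multilevel}, so
\[
  \PP\big(\Psi(x)\ne\bar\Psi\big)\le\sum_{j\ge1}2n_je^{-m_j/8}
  \le\sum_{j\ge1}\frac1{16j^2}<\frac18 .
\]
We have $|\bar Y_\ell-\bar Y_{\ell-1}|\le3B2^{-\ell}$, and the differences
$\rho^\varphi(\bar Y_\ell)-\rho^\varphi(\bar Y_{\ell-1})$ sum to
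$\rho^\varphi(\bar Y_{L+1})$. Lemma~\ref{lem:increment} yields
\[
  \EE\big|\bar\Psi-\rho^\varphi(\bar Y_{L+1})\big|
  \le\sum_{j\ge1}6B2^{j-L-2}Jn_j^{-1/r}
  \le\sum_{j\ge1}\frac{B2^{-L}}{32j^2}\le\frac{B2^{-L}}{16}.
\]
By Markov's inequality, this error exceeds $B2^{-L-1}$ with probability at most
$1/8$. By \eqref{eq:lip},
$|\rho^\varphi(\bar Y_{L+1})-\rho^\varphi(Z)|\le B2^{-L-1}$. Hence $\Psi$ is a
$B2^{-L}$-estimator.

\emph{Size and depth.} Level $\ell$ consists of at most $n_j(m_j+m_{j+1})$ networks
of size at most $M2^{q\ell}$, at most $2n_j$ medians, and two empirical risks of
$n_j$ numbers. Its size is at most
\[
  Kn_jj^2M2^{q\ell}\le KM2^{qL}j^{2r+2}2^{-(q-r)j}.
\]
Summing over $j\ge1$ gives the size bound. The medians, the empirical risks, and
the final sum add at most $KL^2$ to the depth.
\end{proof}

\subsection{From Pointwise to Uniform Accuracy}

We now use Adleman's derandomisation \cite{adleman}, with a Vapnik--Chervonenkis
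(VC) bound in place of a union bound. This idea appears in \cite{CKKLW} for
computation over the reals, and a related argument gives uniform approximation by
shallow networks in \cite{barron}.

\begin{lemma}\label{lem:uniform}
Suppose $f:\Xx\to\RR$, with $\Xx\subseteq\RR^d$, has a $\delta$-estimator $\Phi$ of
size at most $W$ and depth at most $E$, where $W\ge2$. Then, for some odd
$m\le CdE\log W$, the median $\Psi$ of $m$ suitable realisations of $\Phi$
satisfies $\sup_{x\in\Xx}|\Psi(x)-f(x)|\le\delta$. Moreover,
$\size(\Psi)\le CdEW\log W$ and $\dep(\Psi)\le E+C\log^2(2m)$.
\end{lemma}

\begin{proof}
We have $d\le W$ and may assume $E\le W$. Consider the sets
$\{\phi:\phi(x)>y\}$ of realisations of $\Phi$, indexed by $(x,y)\in\RR^{d+1}$. To
bound their VC dimension, fix realisations $\phi_1,\dots,\phi_n$, and group their
nodes into at most $E$ layers by the length of the longest path ending at the node.
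Once we know which pre-activations are positive in the earlier layers, those of the
next layer are affine functions of $x$. A family of at most $nW$ affine functions
on $\RR^{d+1}$ has at most $(nW+1)^{d+1}$ positivity patterns. Counting the final
comparison with $y$ as one more layer, the $n$ realisations can be shattered only
if
\[
  2^n\le(nW+1)^{(d+1)(E+1)} .
\]
The VC dimension is therefore at most $v=CdE\log W$. The same holds for $-\Phi$.

Choose a countable $\Xx_0\subseteq\Xx$ such that $\{(x,f(x)):x\in\Xx_0\}$ is dense
in the graph of $f$. For a countable class of events with VC dimension at most $v$,
the largest deviation between frequency and probability in $m$ independent trials
has expectation at most $C\sqrt{v/m}$ (Theorem 8.3.23 of \cite{vershynin}). Apply
this to the two classes $\{\Phi(x)>f(x)+\delta\}$ and $\{\Phi(x)<f(x)-\delta\}$,
$x\in\Xx_0$, whose members have probability at most $1/4$. For some odd $m\le Cv$,
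we obtain a sample in which all these events have frequency below $1/2$. Its median
satisfies $|\Psi-f|\le\delta$ on $\Xx_0$. By continuity of $\Psi$ and the choice of
$\Xx_0$, this holds on $\Xx$. The size bound follows from $\log^2(2m)\le CW$.
\end{proof}

\section{Approximation Results}
\label{sec:upper}

In this section, we construct the networks, first for the value function and then
for a complete elicitable critic.

\subsection{Value Function Approximation}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose Hypothesis~\ref{hyp} holds, $r\ge2$, and $J_r(\varphi_t)\le J<\infty$ for
all $t\in\Tt$. For every $q>r$, there is a constant $K=K(q,r,J,A)$ such that, for
all $t\in\Tt$ and $\eps\in(0,1/2]$, some ANN $\hat V_t$ satisfies
\begin{align}
  \sup_{s\in\Ss}|V_t(s)-\hat V_t(s)|&\le\eps,\nonumber\\
  \size(\hat V_t)&\le K^{T+1}\,dDP\log(P)\,\eps^{-q},\label{eq:size}\\
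  \dep(\hat V_t)&\le K(T+1)\Big(D+\big(T+\log(P/\eps)\big)^2\Big).\label{eq:depth}
\end{align}
With $K=K(r,J,A)$, the bound \eqref{eq:size} may be replaced by
\begin{equation}\label{eq:sizelog}
  \size(\hat V_t)\le K^{T+1}\,dDP\log(P)\,
  \eps^{-r}\big(\log_2(1/\eps)\big)^{(2r+3)(T+1)+3}.
\end{equation}
The same statements hold for each $Q_t^a$.
\end{theorem}

\begin{proof}
Fix $p\in(r,r+1]$. We claim that, for a large enough $K_0=K_0(r,J,A)$ and
$\Gamma=K_0(p-r)^{-(2r+3)}$, the functions $V_t$ and $Q_t^a$ have, for every
$\ell\ge1$, $B2^{-\ell}$-estimators of size at most $M_t2^{p\ell}$ and depth at
most $E_{t,\ell}$, where
\[
  M_t=P\,\Gamma^{T+1-t},\qquad
  E_{t,\ell}=1+(T+1-t)\big(D+K_0(\ell+T+1-t)^2\big).
\]
We argue by backward induction. For $V_{T+1}$, take the zero network. Given the
estimators $\tilde V_{t+1,\ell}$ of $V_{t+1}$, drawn independently of
$\omega=F_t^a$, put
\begin{equation}\label{eq:Phi}
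  \Phi_\ell=c_t^a+\tilde V_{t+1,\ell}\circ f_t^a .
\end{equation}
As $f_t^a$ maps $\Ss$ into $\Ss$, this is a $B2^{-\ell}$-estimator of $Z_t^a$ for
every value of $\omega$. Its size is at most $3M_{t+1}2^{p\ell}$, and its depth is
at most $D+E_{t+1,\ell}+1$. By Lemma~\ref{lem:step}, $Q_t^a$ has a
$B2^{-L}$-estimator whose size and depth are at most
\[
  K(p-r)^{-(2r+3)}M_{t+1}2^{pL}
  \qquad\text{and}\qquad
  D+E_{t+1,L+1}+KL^2,
\]
where $K=K(r,J)$. A median of at most $C\log(4A)$ copies lowers the failure
probability to $1/(4A)$. The minimum of these medians over $a\in\Aa$ is then a
$B2^{-L}$-estimator of $V_t$. These operations only enlarge $K$ to a constant
$K(r,J,A)$, which does not depend on $K_0$ or $t$. This proves the claim.

Let $\lambda=\log_2(1/\eps)\ge1$ and $L=\lceil\log_2(B/\eps)\rceil$. We have an
$\eps$-estimator whose size and depth are at most
\[
  W=P\,\Gamma^{T+1}(2B/\eps)^p
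  \qquad\text{and}\qquad
  E=E_{0,L}\le KB^3D\lambda^2 .
\]
Take $p=\min\{(q+r)/2,r+1\}$ for \eqref{eq:size}, and $p=r+1/\lambda$ for
\eqref{eq:sizelog}. In both cases $\log W\le KB\lambda\log P$, with $K$ as in the
respective statement. Lemma~\ref{lem:uniform} gives an ANN with uniform error at
most $\eps$ and size at most
\[
  KB^{p+4}\,\Gamma^{T+1}\,dDP\log(P)\,\eps^{-p}\lambda^3 .
\]
We have $B^{p+4}\le K^{T+1}$. In the first case, $\Gamma\le K$ and
$\eps^{-p}\lambda^3\le K\eps^{-q}$. In the second, $\Gamma=K_0\lambda^{2r+3}$ and
$\eps^{-p}=2\eps^{-r}$. This proves the size bounds. Finally, the number $m$ in
Lemma~\ref{lem:uniform} satisfies $\log(2m)\le K(T+\log(P/\eps))$, which gives
\eqref{eq:depth}.
\end{proof}

For the spectra of \cite{CJC} we may take $r=2$. The size is then $\eps^{-2}$, up
to logarithmic factors, at every fixed horizon. Neither the power of $1/\eps$ nor
the powers of $d$, $D$, and $P$ grow with $T$. We also record that every weight of
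$\hat V_t$ is either a weight of a realisation of the simulator or a number in
$[-1,1]$.

The theorem also supplies a nearly optimal actor.

\begin{corollary}
Let $\hat Q_t^a$ be the ANNs of Theorem~\ref{thm:main}, and let $\pi_t(s)$ minimise
$\hat Q_t^a(s)$ over $a$, with ties broken in a fixed order. The value function
$V_t^\pi$ of this policy satisfies $0\le V_t^\pi(s)-V_t(s)\le2(T+1-t)\eps$ for all
$s\in\Ss$.
\end{corollary}

\begin{proof}
The first inequality follows from monotonicity. For the second, \eqref{eq:lip}
gives
\[
  V_t^\pi(s)\le Q_t^{\pi_t(s)}(s)+\|V_{t+1}^\pi-V_{t+1}\|_\infty
  \le V_t(s)+2\eps+\|V_{t+1}^\pi-V_{t+1}\|_\infty,
\]
and we conclude by backward induction.
\end{proof}

\subsection{Conditional Elicitability}

We now take a fixed policy and $\varphi_t=\varphi=\sum_{m=1}^{k-1}p_m
\delta_{\alpha_m}$, where $p_m>0$ and $0<\alpha_1<\dots<\alpha_{k-1}<1$. At period
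$t$, the critic of \cite{CJC} consists of ANNs $H_1,\dots,H_k$ with
$H_2,\dots,H_k\ge0$. It reports the quantile estimates and the value estimate
\begin{equation}\label{eq:critic}
  z_m=\sum_{l=1}^mH_l\quad(1\le m<k),\qquad v=H_k+\sum_{m=1}^{k-1}p_mz_m .
\end{equation}
We assess it by the logarithmic member of the family of scores in \cite{FZ}, which
is the type used in the experiments of \cite{CJC}: for $v>-1$ and $y\ge0$,
\[
  S(z,v,y)=\log\frac{v+1}{y+1}
  +\frac1{v+1}\Bigg(\sum_{m=1}^{k-1}p_m
  \Big(z_m+\frac{(y-z_m)_+}{1-\alpha_m}\Big)-v\Bigg).
\]
Theorem~\ref{thm:var} below shows that the quantiles cannot in general be
approximated uniformly by small ANNs. The score, however, can be nearly minimised.

\begin{theorem}\label{thm:score}
Suppose Hypothesis~\ref{hyp} holds, and let $q>2$, $t\in\Tt$, and
$\eps\in(0,1/2]$. There are ANNs $H_1,\dots,H_k$, with $H_2,\dots,H_k\ge0$, that
obey the size bound \eqref{eq:size} with $K=K(q,\varphi)$ and whose reports
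\eqref{eq:critic} satisfy, for all $s\in\Ss$,
\[
  |v(s)-V_t(s)|\le\eps,\qquad
  \EE\big[S(z(s),v(s),Z_t(s))\big]
  \le\min_{z',v'}\EE\big[S(z',v',Z_t(s))\big]+\eps .
\]
\end{theorem}

\begin{proof}
Let $\tau=(1-\alpha_{k-1})\eps/4$ and $h_i=B(2/3)^i$. Let $N$ be the least integer
with $h_N\le\tau/2$, and let $\eta=\tau/(8N)$. Define
\[
  \psi_\alpha(s,z)=(1-\alpha)z+\EE[(Z_t(s)-z)_+].
\]
This function is convex and $1$-Lipschitz in $z$, with a minimiser in $[0,B]$. With
$\Phi_\ell$ from \eqref{eq:Phi}, the network $(\Phi_\ell(s)-z)_+$ is, for every
$\omega$, a $B2^{-\ell}$-estimator of $(Z_t(s)-z)_+$ on $\Ss\times[0,B]$. Apply
Lemma~\ref{lem:step} with the spectrum $\delta_0$, and then
Lemma~\ref{lem:uniform}, as in the proof of Theorem~\ref{thm:main}. We obtain an
ANN $\hat\psi_\alpha$ within $\eta$ of $\psi_\alpha$ on $\Ss\times[0,B]$, of size
at most $K^{T+1}dDP\log(P)\eta^{-(q+2)/2}$.

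We minimise over $z$ by a ternary search with continuous decisions. Suppress $s$,
and let $\sigma(x)=x_+-(x-1)_+$. Put $b_0=0$ and
\[
  \hat\Delta_i=\hat\psi_\alpha\big(b_i+\tfrac13h_i\big)
  -\hat\psi_\alpha\big(b_i+\tfrac23h_i\big),\qquad
  b_{i+1}=b_i+\frac{h_i}3\,\sigma\Big(\frac12+\frac{\hat\Delta_i}{4\eta}\Big).
\]
The intervals $I_i=[b_i,b_i+h_i]$ are nested, and $I_{i+1}$ contains the middle
third of $I_i$. Let $\Delta_i$ be the same difference computed from $\psi_\alpha$.
If $\hat\Delta_i\ge2\eta$, then $\Delta_i\ge0$ and only the left third is
discarded, so by convexity the minimum of $\psi_\alpha$ is unchanged. The case
$\hat\Delta_i\le-2\eta$ is symmetric. Otherwise $|\Delta_i|\le4\eta$. Convexity
then shows that, on each outer third, $\psi_\alpha$ is at least its value at the
adjacent end of the middle third minus $4\eta$. In all cases,
$\min_{I_{i+1}}\psi_\alpha\le\min_{I_i}\psi_\alpha+4\eta$. Hence
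\[
  \psi_\alpha(b_N)\le\min\psi_\alpha+4N\eta+h_N\le\min\psi_\alpha+\tau .
\]
As a function of $s$, the point $b_N$ is computed by an ANN built from $2N$ copies
of $\hat\psi_\alpha$. Since $N\le K\log(B/\eps)$, this ANN obeys \eqref{eq:size}.

Let $\tilde z_m$ be this ANN for $\alpha=\alpha_m$, and put
$z_m=\max_{l\le m}\tilde z_l$. If $z_m=\tilde z_l$ with $l<m$, then
\[
  \psi_{\alpha_m}(\tilde z_l)-\psi_{\alpha_m}(\tilde z_m)
  =\psi_{\alpha_l}(\tilde z_l)-\psi_{\alpha_l}(\tilde z_m)
  -(\alpha_m-\alpha_l)(\tilde z_l-\tilde z_m)\le\tau .
\]
So $z_m$ minimises $\psi_{\alpha_m}$ up to $2\tau$, and \eqref{eq:primal} gives
\[
  e:=\sum_{m=1}^{k-1}\frac{p_m\psi_{\alpha_m}(z_m)}{1-\alpha_m}-V_t\in[0,\eps/2].
\]
In particular, $0\le\sum_mp_mz_m\le V_t+\eps/2$. Take $\hat V_t$ from
Theorem~\ref{thm:main}, and let $v=\max\{\hat V_t,\sum_mp_mz_m\}$. Then $v\ge0$ and
$|v-V_t|\le\eps$. Solving \eqref{eq:critic} for $H_1,\dots,H_k$ gives ANNs with the
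required signs and sizes.

Finally, put $x=(V_t-v)/(v+1)$. The expected score equals
\[
  \EE\Big[\log\frac{V_t+1}{Z_t+1}\Big]+\big(x-\log(1+x)\big)+\frac e{v+1}.
\]
This identity holds for any report. The last two terms are nonnegative, and they
vanish at the true quantiles and the true risk. For our report,
$|x|\le\eps\le1/2$, so their sum is at most $\eps^2+\eps/2\le\eps$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section, we examine in turn the exponent of $1/\eps$, the quantile
networks, and the dependence on the horizon. All examples have a fixed policy. The
first two results rely on a standard counting argument (see e.g.\
\cite{yarotsky}), which allows arbitrary real weights and lets the architecture
depend on the model.

\begin{lemma}\label{lem:count}
Let $y\in\RR$. Suppose that, for every $b:\{0,1\}^d\to\{0,1\}$, some ANN $\Psi$
with $\size(\Psi)\dep(\Psi)\le R$ satisfies $\Ind_{\Psi(s)>y}=b(s)$ on $\{0,1\}^d$.
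Then $R\ge c\,2^d/d^2$.
\end{lemma}

\begin{proof}
We may assume $R\le2^d$. There are at most $2^{CR\log(2R)}$ architectures of size
at most $R$. For a fixed ReLU architecture with $W$ weights and $E$ layers, the
thresholded outputs form a class of VC dimension at most $CWE\log(2W)$
\cite{BHLM}. Identity nodes are covered by writing $x=x_+-(-x)_+$. By Sauer's
lemma, each architecture under consideration realises at most
$(2^d+1)^{CR\log(2R)}$ functions $b$. Thus $2^{2^d}\le2^{CRd^2}$.
\end{proof}

\subsection{Dependence on the Accuracy}

Fix $T$ and $\varphi_0,\dots,\varphi_T$. Call $q>0$ \emph{admissible} if there are
$K,\nu>0$ such that, for every fixed-policy model satisfying Hypothesis~\ref{hyp},
in any dimension, and every $\eps\in(0,1/2]$, some ANN $\Psi$ satisfies
\[
  \|V_0-\Psi\|_\infty\le\eps
  \qquad\text{and}\qquad
  \size(\Psi)\dep(\Psi)\le KP^\nu\eps^{-q}.
\]

\begin{theorem}\label{thm:exponent}
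For every horizon and all spectra, the infimum of the admissible exponents is
$\kappa:=\max_{t\in\Tt}\kappa(\varphi_t)\in[2,\infty]$. In particular, a size
bound polynomial in $P$ and $1/\eps$ holds if and only if $\kappa<\infty$.
\end{theorem}

\begin{proof}
Every $q>\kappa$ is admissible. Indeed, apply Theorem~\ref{thm:main} with exponents
strictly between $\kappa$ and $q$, and use $d,D\le P$.

Conversely, let $q$ be admissible. Fix $t$, and write $\varphi=\varphi_t$ and
$g=g_\varphi$. We use models on $\Ss=[0,1]^d$ in which the state never moves and
the only nonzero cost occurs at period $t$. Then $V_0(s)=\rho^\varphi(c_t(s))$.
Each function $b:\{0,1\}^d\to\{0,1\}$ gives two such models, both with $P\le Cd$.
Below, $K$ does not depend on $d$ or $b$.

\emph{Rare costs.} Draw $w$ uniformly from $\{0,1\}^d$, and let
\begin{equation}\label{eq:bump}
  c_t(s)=b(w)\big(1-\|s-w\|_1\big)_+ .
\end{equation}
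At a vertex $s$, we have $V_0(s)=b(s)g(2^{-d})$. Take $\eps=g(2^{-d})/3>0$.
Lemma~\ref{lem:count} gives $c\,2^d/d^2\le Kd^\nu g(2^{-d})^{-q}$, that is,
\begin{equation}\label{eq:gdecay}
  g(2^{-d})\le K\big(d^{\nu+2}2^{-d}\big)^{1/q}\qquad\text{for all }d\ge1 .
\end{equation}
In particular, $\varphi(\{1\})=0$. Hence $\gamma:=\varphi([0,1-u])>0$ for some
$u\in(0,1)$. By \eqref{eq:choquet}, $g(v')-g(v)\ge\gamma(v'-v)$ whenever
$0\le v\le v'\le u$.

\emph{Small biases.} For $I\subseteq\{1,\dots,d\}$, let
$\chi_I(s)=(-1)^{\sum_{i\in I}s_i}$ on the vertices. Linear interpolation in
$\sum_{i\in I}s_i$ extends $\chi_I$ to an ANN of size $Cd$ with values in $[-1,1]$.
On the vertices, write $2b-1=\sum_I\beta_I\chi_I$. Parseval's identity and the
Cauchy--Schwarz inequality give $\sum_I|\beta_I|\le2^{d/2}$. Let $\chi$ equal
$\operatorname{sign}(\beta_I)\chi_I$ with probability $2^{-d/2}|\beta_I|$, and
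split the remaining probability equally between the constants $\pm1$. Let
$c_t(s)=\xi\,(1+\chi(s))/2$, where $\xi$ is an independent Bernoulli variable with
mean $u$. At a vertex, this cost is a Bernoulli variable, and
\[
  V_0(s)=g\Big(\frac u2\big(1+2^{-d/2}(2b(s)-1)\big)\Big).
\]
The two possible values differ by at least $\gamma u2^{-d/2}$. With
$\eps=\gamma u2^{-d/2}/3$, Lemma~\ref{lem:count} gives
$c\,2^d/d^2\le Kd^\nu2^{qd/2}$ for all $d$. Hence $q\ge2$.

By \eqref{eq:Jg} and \eqref{eq:gdecay}, $J_r(\varphi)<\infty$ for all $r>q$, so
$\kappa(\varphi)\le q$. The last assertion of the theorem follows because depth is
at most size.
\end{proof}

In view of \eqref{eq:depth}, $\kappa$ is also the optimal exponent for the size
alone among ANNs whose depth is polynomial in $P$ and $\log(1/\eps)$.

\subsection{Quantile Networks}

The approximation theorem of \cite{CJC} for the value function is deduced from
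uniform approximation of the quantiles. The next result shows that this route
cannot give a bound polynomial in the dimension, even for one period.

\begin{theorem}\label{thm:var}
For all $\alpha\in(0,1)$ and $d\ge1$, there is a model with $T=0$ and
$\Ss=[0,1]^d$ that satisfies Hypothesis~\ref{hyp} with $P\le Cd$ and has the
following properties. Every realisation of the cost is $1$-Lipschitz for
$\|\cdot\|_1$, the $\alpha$-quantile of $c_0(s)$ is unique for every $s$, and every
ANN $\Psi$ with $\sup_{s\in\Ss}|\Psi(s)-\VaR_\alpha(c_0(s))|\le1/3$ has size at
least $c\,2^{d/2}/d$.
\end{theorem}

\begin{proof}
Let $\gamma=\min\{\alpha,1-\alpha\}/2$ and $b:\{0,1\}^d\to\{0,1\}$. Let the cost be
\eqref{eq:bump} with probability $\gamma$, the constant $1$ with probability
$1-\alpha-\gamma2^{-d-1}$, and $0$ otherwise. For $s\in\Ss$ and $y\in[0,1)$,
\[
  \PP\big(c_0(s)>y\big)=1-\alpha+\gamma2^{-d}\big(j-\tfrac12\big)
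\]
for an integer $j=j(s,y)$. This never equals $1-\alpha$, so the quantile is unique.
At a vertex we have $j=b(s)$, and hence $\VaR_\alpha(c_0(s))=b(s)$. By
Lemma~\ref{lem:count}, there is a $b$ for which every such $\Psi$ satisfies
$\size(\Psi)^2\ge\size(\Psi)\dep(\Psi)\ge c\,2^d/d^2$.
\end{proof}

\subsection{Dependence on the Horizon}

For a fixed policy and $\varphi_t=\delta_0$, the average total cost of
$\lceil B^2/\eps^2\rceil$ simulated episodes is an $\eps$-estimator of $V_0$, by
Chebyshev's inequality. Lemma~\ref{lem:uniform} then gives a size polynomial in
$T$, $P$, and $1/\eps$. We show that, under standard complexity assumptions, no
other spectrum has this property.

Value functions of control problems can be much harder to represent than the
underlying model; see \cite{FengZhong} for reductions of this kind. Here there is
no control. The risk measure itself acts as a player against chance, in the spirit
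of \cite{papadimitriou}, but it can only bias each coin, so we let it communicate
through an error-correcting code. The \emph{non-uniform exponential time
hypothesis} is the circuit version of the hypothesis of \cite{IP}: for some
$\gamma>0$, 3-SAT on $n$ variables has no Boolean circuits of size
$O(2^{\gamma n})$.

\begin{theorem}\label{thm:horizon}
Let $\varphi_t=\varphi\ne\delta_0$ for all $t$. There are fixed-policy models
satisfying Hypothesis~\ref{hyp}, indexed by $n\ge3$, with $T_n=\Theta(n)$,
$P_n=n^{O(1)}$, and weights in $[-1,1]$, for which the following holds. Let $W_n$
be the least $W$ such that some ANN of size at most $W$, with weights in
$[-2^W,2^W]$, is uniformly within $1/4$ of $V_0$. Then 3-SAT on $n$ variables has
Boolean circuits of size $W_n^{O(1)}$.

Consequently, $W_n$ is not polynomially bounded unless
$\mathrm{NP}\subseteq\mathrm{P/poly}$. Under the non-uniform exponential time
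hypothesis, there is $\gamma'>0$ with $W_n\ge2^{\gamma'T_n}$ for infinitely many
$n$. The constants may depend on $\varphi$.
\end{theorem}

\begin{proof}
Since $\varphi\ne\delta_0$, we have $\theta:=g_\varphi(1/2)>1/2$. The risk of two
equally likely values $v,v'$ is
\begin{equation}\label{eq:tilt}
  \theta\max\{v,v'\}+(1-\theta)\min\{v,v'\}\ge\theta v+(1-\theta)v' .
\end{equation}
Let $l=\lceil\log_2n\rceil$, and choose an integer $N=\Theta(l)$ with
\[
  e^{N/8}\ge2^l
  \qquad\text{and}\qquad
  n2^l\exp\big(-(\theta-\tfrac12)^2N/2\big)\le\tfrac14 .
\]
A Hamming ball of radius $N/4$ covers at most a fraction $e^{-N/8}$ of $\{0,1\}^N$.
A greedy choice therefore gives $2^l$ codewords at mutual distance at least $N/4$.
Encode an assignment of $n$ variables in blocks of $l$ bits, padding the last
block. This uses $T=N\lceil n/l\rceil$ bits. Decode each block to a nearest
codeword, with a lookup table of size $2^{O(N)}=n^{O(1)}$.

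Suppose that each encoded bit is flipped independently with probability $1-\theta$.
A block can be decoded to a given wrong codeword only if at least half of the
positions where the two codewords differ are flipped. By Hoeffding's inequality and
a union bound over blocks and codewords, the whole assignment is recovered with
probability at least $3/4$.

The state is a pair $(x,y)$ of bit strings, where $x$ indicates which of the
$8\binom n3$ possible clauses are present and $y\in\{0,1\}^T$. At period $t<T$, the
cost is zero and $y_{t+1}$ is overwritten by a fair coin. At period $T$, the cost
is $1$ if the assignment decoded from $y$ satisfies $x$, and $0$ otherwise. The
Boolean gates $(a+b-1)_+$ and $1-a$ are ANNs, so Hypothesis~\ref{hyp} holds with
$P=n^{O(1)}$.

If $x$ is unsatisfiable, then $V_0(x,0)=0$. Otherwise, encode a satisfying
assignment, and apply \eqref{eq:tilt} at each period with the weight $\theta$ on
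the corresponding bit of the encoding. By backward induction, $V_0(x,0)$ is at
least the probability of recovering the assignment, so $V_0(x,0)\ge3/4$. An ANN
with error at most $1/4$ thus outputs at most $1/4$ in the first case and at least
$1/2$ in the second.

Suppose that this ANN has size at most $W$ and weights in $[-2^W,2^W]$. On Boolean
inputs, its node values are at most $2^{O(W^2)}$ in absolute value, and an error at
a node is amplified by at most $2^{O(W^2)}$. Fixed-point arithmetic with $O(W^2)$
bits therefore evaluates it within $1/16$. Comparing the result with $3/8$ decides
satisfiability by a circuit of size $W^{O(1)}$.
\end{proof}

For these models, the ANNs of Theorem~\ref{thm:main} have weights in $[-1,1]$, so
they belong to the class covered by the lower bound.

\section{Conclusion}
\label{sec:conclusion}

We have turned universal approximation of dynamic spectral risk measures into a
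quantitative statement with the optimal exponent. When transitions can be simulated
by ANNs, a single index of the spectrum decides whether the value function has
uniform approximations of polynomial size, and it gives the power of $1/\eps$ at
every horizon. For elicitable critics, the results favour guarantees on the score
over guarantees on the quantiles, since only the former can always be met by small
networks.

Several questions remain open. Our theorems concern the existence of accurate
networks, and say nothing about whether gradient training finds them. For
unrestricted depth and real weights, they place the exponent of the size alone only
between $\kappa/2$ and $\kappa$. We have not determined the best constant $K$ in
the factor $K^{T+1}$, and the necessity of this factor rests on a complexity
hypothesis. Finally, it would be interesting to find the optimal exponent for
distortions that are not concave.

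\end{document}
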